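# A STRONG APPROXIMATION OF SCALAR MARKOV AUTOREGRESSIONS BY REGRESSIONS WITH INDEPENDENT ERRORS, WITHOUT STATIONARITY OR RECURRENCE

Claude

*Autonomous unpublished manuscript*

We show that the transitions of a scalar Markov chain, once their dates are dropped, are uniformly close to a regression sample whose errors are iid and independent of the regressors. The condition on the dynamics is local. Within each of a collection of cells, and up to a small remainder, the transition densities must have ratios to a common density that are bounded below and of bounded variation. Stationarity, mixing and recurrence are not assumed. In a sample of size $n$ the regressors are left in place and, with high probability, every error in a cell visited $N$ times moves by $O(\sqrt{\log n/N})$ on the quantile scale, in all cells at once. Up to the logarithm, this order cannot be improved. For Gaussian innovations and Lipschitz coefficients, we deduce a Gaussian approximation of kernel estimators at all points and bandwidths simultaneously. We also deduce a finite-sample oracle inequality for cross-validation that holds whatever the chain does outside the estimation interval. The same coupling removes endogeneity from cointegrating regressions with a Gaussian random walk regressor and serially independent Gaussian errors.

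*AMS 2000 subject classifications:* Primary 62M05, 62G08; secondary 60F15, 60J05

*Keywords and phrases:* Strong Approximation, Nonstationary Autoregression, Nonparametric Cointegration, Occupation Density, Bandwidth Selection

**1. Introduction.** Most of the theory of nonparametric regression conditions on the regressors. The weights of a smoother are then constants and the errors are independent. This argument is unavailable in an autoregression, because the regressors determine the errors. Stationary theory replaces it by mixing conditions, under which kernel estimators often behave as they do with independent data (Robinson (1983), Hart (1996)).

Nonstationary theory has followed two routes. Karlsen and Tjøstheim (2001) and Karlsen, Myklebust and Tjøstheim (2007) split a $\beta$-recurrent chain at its regeneration times. Wang and Phillips (2009) use the local time of an integrated process. Both routes lead to the limit laws of independent data, with the occupation density in place of the sample size. Guerre (2004) and Delattre and Gaïffas (2011) obtain adaptive pointwise bounds with random rates, and Duffy (2020) gives pointwise tests that are valid across stationary and unit root linear regressors.

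Bandi, Corradi and Wilhelm (2011) propose that bandwidths be selected, and rate conditions checked, from the empirical occupation density alone. The user would then not need to know whether the process is stationary or how recurrent it is. Their proposal raises a question about the data themselves. Can one condition on the occupation measure and treat an autoregression as a fixed-design regression?

Taken literally, one cannot. Every response except the last is also a regressor, so the law of the sample is singular with respect to that of a regression sample. We prove that the obstruction disappears when each response is moved by about the inverse square root of the local occupation count.

There are three contributions. First, for a scalar first-order Markov chain whose transition densities are locally comparable (Assumption 1), we construct a regression sample with the same regressors and with exactly independent errors. Each new error is close to the corresponding original one. The bound is explicit, holds in finite samples, and covers the whole range of the data at once. Second, for a Gaussian random walk with serially independent Gaussian errors, we show that the endogeneity of a cointegrating regression can be removed in the same way. Third, for Gaussian autoregressions with coefficients that are Lipschitz on the estimation interval, we obtain an oracle inequality for cross-validation in which no index of recurrence appears.

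The closest earlier work is that of Neumann and Kreiss (1998). For stationary mixing autoregressions they use Skorokhod embedding to couple sums of errors over intervals, and hence local polynomial estimators, with those of a regression. Grama and Neumann (2006) prove local asymptotic equivalence of the two experiments in the stationary case. Our coupling matches the individual errors, so it is not tied to linear estimators, and it requires no stability of the chain. De Bernardini, Gallesco and Popov (2018) compare the unordered *states* of a chain with an iid sample in total variation, for compact state spaces and transition densities uniformly close to the invariant density. Han and Niles-Weed (2024) compare permuted independent samples with iid ones. The singularity noted above rules out such comparisons for the full set of *transitions*. Finally, Bandi, Corradi and Wilhelm (2016) establish asymptotic optimality of cross-validation for $\beta$-recurrent chains. Our inequality dispenses with recurrence but assumes Gaussian innovations.

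The proof combines four classical tools:

- the splitting of Nummelin (1978) and Athreya and Ney (1978);
- the invariance of a Markov likelihood under reordering of its transitions (Whittle (1955), Diaconis and Freedman (1980));
- the last-exit trees of van Aardenne-Ehrenfest and de Bruijn (1951);
- sequential coupling through conditional distribution functions (Rosenblatt (1952); see also Marton (1996)).

The main idea is to let the regenerating transitions absorb the constraint that responses are regressors. Once these transitions are slightly perturbed, the conditional law of any one response given all the others is explicit and almost equal to the transition law.

Section 2 contains the coupling, a lower bound and the Gaussian case. Section 3 treats cointegration and Section 4 treats bandwidth selection. Proofs are in Appendix A.

**2. Nonparametric Nonstationary Autoregression.** We observe $X_0,\dots,X_n$, with $n\ge2$.

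ASSUMPTION 1. (i) $\{X_t\}$ is a time-homogeneous Markov chain on $\mathbb R$ with transition density $p(x,y)$ and an arbitrary initial law.

(ii) There are countably many disjoint Borel sets, called cells, and constants $\kappa\ge1$ and $\eta\ge0$ with the following property. For each cell $A$ there are a probability density $\nu_A$ and a measurable function $r_A$ such that, for all $x\in A$:

- (a) $r_A(x,\cdot)\nu_A$ is a probability density within total variation distance $\eta$ of $p(x,\cdot)$;
- (b) $r_A(x,\cdot)\ge1/\kappa$;
- (c) the variation of $r_A(x,\cdot)$ over $\mathbb R$ is at most $\kappa$.

The cells need not cover the line, and (ii) says nothing about transitions that start outside them. The transition density and the cells may depend on $n$.

For an example with $\eta=0$, let $X_{t+1}=m(X_t)+u_{t+1}$. Suppose that the $u_t$ are iid with a positive absolutely continuous density $\varphi$, and that $(\log\varphi)'$ has finite variation $v$. The logistic, Laplace and Student densities qualify. Take cells on which $m$ oscillates by at most one, and let $\nu_A=p(x',\cdot)$ for some $x'\in A$. Then $\log r_A(x,\cdot)$ has variation at most $v$, so (ii) holds with $\kappa$ depending only on $v$. This includes stable, unit root, explosive and threshold autoregressions. The remainder $\eta$ serves to accommodate Gaussian tails.

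The states are almost surely distinct. Let $x_1<\dots<x_n$ be the ordered values of $X_0,\dots,X_{n-1}$, and let $y_i$ be the state that follows $x_i$ in time. An estimator that ignores dates is a function of the pairs $(x_i,y_i)$. Define the *design*, the occupation counts and the errors on the quantile scale by

$$\mathcal X=(x_1,\dots,x_n,X_0,X_n),\qquad N_A=\#\{i:x_i\in A\},\qquad U_i=F(y_i|x_i),$$

where $F(\cdot|x)$ is the distribution function of $p(x,\cdot)$. Throughout,

$$\delta\in(0,1/2],\qquad L=\log(2n/\delta),$$

and the probability space is enlarged when necessary.

THEOREM 1. *Let Assumption 1 hold. There are iid uniform variables $U_1^*,\dots,U_n^*$, independent of $\mathcal X$, such that with probability at least $1-\delta-3n\eta$,*

$$|U_i-U_i^*|\le125\,\kappa^{3/2}\sqrt{\frac{L}{N_A}}\qquad\text{for every cell $A$ and every $x_i\in A$.}\tag{1}$$

Set $y_i^*=F^{-1}(U_i^*|x_i)$. Given the design, the $y_i^*$ are independent with densities $p(x_i,\cdot)$. Hence $(x_i,y_i^*)$ is exactly a fixed-design regression sample, with the same conditional mean, variance and quantile functions as the autoregression. The persistence of the chain enters (1) only through the observed counts $N_A$.

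REMARK 1. *Let $\epsilon_i$ be the right-hand side of (1), which is a function of the design. On the event in the theorem, $y_i$ lies between $F^{-1}(U_i^*-\epsilon_i|x_i)$ and $F^{-1}(U_i^*+\epsilon_i|x_i)$, with the values $\pm\infty$ allowed. Any statistic that is monotone in the responses is therefore bracketed by its values at two regression samples. This covers kernel means with nonnegative weights, local quantiles and isotonic regression, for all values of their tuning parameters at once.*

Only the logarithm in (1) might be dispensable.

THEOREM 2. *Let Assumption 1 hold with $\eta=0$ and with $\mathbb R$ as the only cell. If $U_1^*,\dots,U_n^*$ are any iid uniform variables independent of $\mathcal X$, then for all $\epsilon>0$,*

$$P\left(\max_i|U_i-U_i^*|\le\epsilon n^{-1/2}\right)\le C_\kappa(\epsilon+n^{-1/2}),$$

*where $C_\kappa$ depends only on $\kappa$.*

We next express the coupling on the scale of the errors in the Gaussian case.

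ASSUMPTION 2. $X_{t+1}=m(X_t)+\sigma(X_t)Z_{t+1}$, where the $Z_t$ are iid standard normal and independent of $X_0$, and $m$ and $\sigma>0$ are measurable. On an interval $I$, possibly $\mathbb R$, the functions $m$ and $\sigma$ are $\Lambda$-Lipschitz and $1/\Lambda\le\sigma\le\Lambda$.

The cells are now the nonempty sets $I\cap[k/\lceil L\rceil,(k+1)/\lceil L\rceil)$, $k\in\mathbb Z$. Put

$$u_i=\frac{y_i-m(x_i)}{\sigma(x_i)},\qquad d_i=\sqrt{L/N_A}\quad\text{for }x_i\in A.$$

Under Assumption 2, sums over $i$ are restricted to $x_i\in I$. Let $K$ be a symmetric kernel that is nonincreasing on $[0,\infty)$, vanishes outside $[-1,1]$, and has $K(0)=1$ and $K(1/2)>0$. Define

$$W_h(x)=\sum_iK\left(\frac{x_i-x}{h}\right),\qquad\hat m_h(x)=\frac{1}{W_h(x)}\sum_iK\left(\frac{x_i-x}{h}\right)y_i.$$

Thus $W_h(x)/h$ is, up to a constant, the usual estimate of the occupation density. The letters $c$ and $C$ denote positive constants depending only on $\Lambda$ and $K$.

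THEOREM 3. *Let Assumption 2 hold. There are iid standard normal variables $u_1^*,\dots,u_n^*$, independent of $\mathcal X$, with the following properties.*

*(a) For any family of at most $n^4$ vectors $w$ determined by $\mathcal X$, with probability at least $1-6\delta$ every member satisfies*

$$\sum_i|w_i|\,|u_i-u_i^*|\le C\sqrt L\left(\sum_i|w_i|d_i+L\max_i|w_i|\right).\tag{2}$$

*(b) Let $\hat m_h^*$ be the estimator computed from $y_i^*=m(x_i)+\sigma(x_i)u_i^*$. With probability at least $1-6\delta$, for all $x$ and $h$ with $W_h(x)>0$,*

$$|\hat m_h(x)-\hat m_h^*(x)|\le C\sqrt L\left(\max_{x_i\in I:\,|x_i-x|\le h}d_i+\frac{L}{W_h(x)}\right).$$

REMARK 2. *Given the design, $\hat m_h^*(x)$ is exactly a Gaussian process in $(x,h)$. Suppose that the occupation density near $x$ is of order $\hat L$, so that $N_A\asymp\hat L/L$ and $W_h(x)\asymp h\hat L$. The bound in (b), divided by the standard error, is then of order*

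$$L^{3/2}\left\{\sqrt h+(h\hat L)^{-1/2}\right\}.$$

*It holds at every data-driven bandwidth. Moreover, a bandwidth computed from the design is a constant under our conditioning. An example is the smallest $h$ with $h^4W_h(x)\ge1$, a rule of the circular type discussed in Remark 3 of Bandi, Corradi and Wilhelm (2011). At such a bandwidth $\hat m_h^*(x)$ is exactly conditionally normal.*

REMARK 3. *The perturbation is too large to be ignored by statistics that converge at a parametric rate. There is therefore no conflict with the non-normal limit of the least squares estimator under a unit root. Vector chains and autoregressions of higher order are not treated here.*

**3. Nonparametric Cointegrating Regression.** Consider

$$Y_t=f(X_t)+\epsilon_t,\qquad X_t=X_{t-1}+\xi_t,\qquad X_0=0,\qquad t=1,\dots,n.$$

Wang and Phillips (2009) showed that correlation between $\epsilon_t$ and $\xi_t$ does not affect the limit law of the kernel estimator at a point. For serially independent Gaussian innovations, this phenomenon can be seen in the sample itself.

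In this section $x_1<\dots<x_n$ are the ordered values of $X_1,\dots,X_n$, and $e_i$ is the error $\epsilon_t$ attached to $x_i$. The design is $(x_1,\dots,x_n,X_n)$. The $d_i$ are computed from cells of length $1/\lceil L\rceil$ on a grid through $X_n$.

THEOREM 4. *Let $(\xi_t,\epsilon_t)$ be iid centered bivariate normal with unit variances and any correlation. There are iid standard normal variables $e_1^*,\dots,e_n^*$, independent of the design, such that:*

*(a) Theorem 3(a) holds with $e_i-e_i^*$ in place of $u_i-u_i^*$;*

*(b) Theorem 3(b) holds for the kernel estimators computed from $f(x_i)+e_i$ and from $f(x_i)+e_i^*$.*

*The constants are absolute, and no condition on $f$ is needed.*

Serially correlated errors, which Wang and Phillips (2009) allow, are not covered.

**4. Adaptive Bandwidth Selection.** The coupling lets us use fixed-design arguments for a selection rule that depends on the responses. We return to Assumption 2, take $I=[0,1)$, and let $N$ be the number of $x_i$ in $I$. Write $\hat m_{h,-i}$ for the estimator that omits $(x_i,y_i)$, and define

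$$CV(h)=\sum_i\{y_i-\hat m_{h,-i}(x_i)\}^2,\qquad ASE(h)=\frac1N\sum_i\{\hat m_h(x_i)-m(x_i)\}^2.$$

Let $\mathcal H$ be a set of at most $n$ bandwidths, which may depend on the design, with extreme values $h_{\min}$ and $h_{\max}$. Let $\hat h$ minimize $CV$ over $\mathcal H$, and put

$$\rho=L^2\left\{\sqrt{h_{\max}}+(Nh_{\min})^{-1/2}\right\}.$$

THEOREM 5. *Let Assumption 2 hold with $I=[0,1)$ and $|m|\le\Lambda$ on $I$. With probability at least $1-9\delta$, either $\rho>c$ or*

$$ASE(\hat h)\le(1+C\rho)\min_{h\in\mathcal H}ASE(h).$$

The quantity $\rho$ is observed, and the constants do not depend on the behavior of $m$ and $\sigma$ outside $I$. For example, take $\delta=1/n$ and $\mathcal H\subset[N^{-1+a},N^{-a}]$ with $0<a<1/2$. Cross-validation is then asymptotically optimal along any sequence of such models, with a common $\Lambda$, for which $N^a/\log^4n\to\infty$ in probability. The sequence may be stationary, null recurrent or local to unity. The theorem is uninformative when the number of visits is only logarithmic in $n$.

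## APPENDIX A: PROOFS

We use the Dvoretzky–Kiefer–Wolfowitz inequality in the form of Massart (1990). It states that the Kolmogorov distance between a distribution function and the empirical distribution function of $k$ iid draws exceeds $\sqrt{\lambda/k}$ with probability at most $2e^{-2\lambda}$.

The proof of Theorem 1 needs one combinatorial lemma.

LEMMA A.1. *Let $\tau$ be uniformly distributed over the permutations of $\{1,\dots,M\}$ that consist of a single cycle, and let $\lambda\ge1$. There are iid uniform variables $V_1,\dots,V_M$ such that*

$$P\left(\max_i|V_i-\tau(i)/M|>16\sqrt{\lambda/M}\right)\le(M+2)e^{-\lambda}.$$

PROOF. We may assume $M>256\lambda$, since otherwise the claim is trivial. Put $b=\lceil\sqrt{\lambda M}\rceil$. Divide $\{1,\dots,M\}$ into $q=\lfloor M/b\rfloor$ consecutive blocks, of sizes $b_1,\dots,b_q\in[b,2b]$. Then $q\le b\le2\sqrt{\lambda M}\le M/8$.

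Traverse the cycle from a uniformly chosen element of block 1, and record the block numbers. This gives a word $w_0\cdots w_M$ with $w_0=w_M=1$, in which the letter $a$ fills $b_a$ of the positions $0,\dots,M-1$. The word is uniform among such words. Given the word, the elements of each block are assigned to the occurrences of its letter in a uniformly random order, independently across blocks.

For each letter $a$, list the $b_a$ letters that follow its successive occurrences. This maps the words bijectively onto the families of lists with two properties:

- each letter $a$ appears $b_a$ times in total;
- the arrows from each $a\ne1$ to the last entry of list $a$ form a tree directed toward 1.

This is the correspondence of van Aardenne-Ehrenfest and de Bruijn (1951), and we recall the argument. In a word, the last exit from $a\ne1$ leads to a letter whose last occurrence is later, which gives the tree. Conversely, follow the lists starting from 1. The walk can stop only at 1, and only after using every entry equal to 1. If every entry equal to $a'$ has been used, then each list $a$ ending in $a'$ is exhausted, and hence every entry equal to $a$ has been used. Induction along the tree shows that all entries are used.

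The tree condition involves only last entries. Given the $q$ last entries, the other $M-q$ entries are therefore a uniformly random arrangement of a fixed multiset. Rank them, breaking ties at random, and attach to the entry of rank $j$ the $j$th order statistic of $M-q$ new uniform variables. Attach further independent uniforms to the last entries. The $M$ attached variables are iid uniform.

Define the value of a letter as the largest element of its block divided by $M$. If a non-last entry has rank $j$, then $j/M$ is within $(2b+q)/M$ of its value. Also, $|j/M-j/(M-q)|\le q/M$. Outside an event of probability $2e^{-2\lambda}$, each non-last entry therefore has its attached variable within

$$d=\sqrt{2\lambda/M}+4b/M$$

of its value.

Now fix a list $a$. Let $t_1\le\dots\le t_{b_a-1}$ be the variables attached to its non-last entries, and let $l_1\le\dots\le l_{b_a-1}$ be the values of those entries. Put $t_0=l_0=0$ and $t_{b_a}=l_{b_a}=1$. Then $|t_j-l_j|\le d$ for all $j$. When the last entry is included, the $j$th smallest variable lies in $[t_{j-1},t_j]$ and the $j$th smallest value lies in $[l_{j-1},l_j]$. They differ by at most $d+\max_j(t_j-t_{j-1})$. Each spacing exceeds $2\lambda/b$ with probability at most $(1-2\lambda/b)^{b-1}\le e^{-\lambda}$, and the lists have $M$ spacings in all.

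Within each list, reattach the variables so that their order agrees with that of the values. If $i$ is the element assigned to the $k$th occurrence of $a$, let $V_i$ be the variable now attached to the $k$th entry of list $a$. The assignment of elements to occurrences is uniform, and it is independent of the word and of the attached variables. Hence, within each block, the $V_i$ are a uniformly random rearrangement of the original variables of that list. They are thus iid uniform.

Finally, $\tau(i)/M$ is within $2b/M$ of the value of the corresponding entry. Outside the exceptional events,

$$|V_i-\tau(i)/M|\le\sqrt{2\lambda/M}+6b/M+2\lambda/b\le16\sqrt{\lambda/M}.$$

Q.E.D.

PROOF OF THEOREM 1. Assume $\eta=0$ until Step 7. In Steps 1–5 we fix a cell $A$ and drop it from $N_A$, $r_A$ and $\nu_A$. Let $G$ be the distribution function of $\nu$, and put $\gamma=1/\kappa$ and $\lambda=2L$. Since $\int r(x,y)\nu(y)dy=1$ and $r(x,\cdot)$ has variation at most $\kappa$, we have $r\le2\kappa$.

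*Step 1: splitting.* At each visit to $A$, toss an independent coin with success probability $\gamma$. On success, draw the next state from $\nu$ and call the transition *free*. Otherwise, draw it from the density proportional to $(r(x,\cdot)-\gamma)\nu$ and call the transition *bound*. This does not change the law of the chain.

Let $M$ be the number of free transitions. Let $D$ be the Kolmogorov distance between $G$ and the empirical distribution of their end points, with $D=1$ if $M=0$. Note that $D\ge1/(2M)$ when $M\ge1$.

The coins and the free draws can be read from two iid sequences that are independent of the event $\{N\ge1\}$. Let $E$ be the event that $N\ge1$ and that, for some $k\le n$, one of the following happens:

- the first $k$ coins give fewer than $\gamma k-\sqrt{\lambda k}$ successes;
- the empirical distribution of the first $k$ free draws is farther than $\sqrt{\lambda/k}$ from $G$.

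The inequalities of Hoeffding and Massart give

$$P(E)\le3ne^{-2\lambda}P(N\ge1).\tag{3}$$

Outside $E$, and provided $N\ge4\kappa^2\lambda$,

$$M\ge N/(2\kappa),\qquad D\le\sqrt{\lambda/M}\le\sqrt{2\kappa\lambda/N}.\tag{4}$$

*Step 2: the law of the transitions given the design.* Let $\mathcal G$ be generated by $\mathcal X$ and by the pairs $(x_i,y_i)$ with $x_i\notin A$. It determines the $N$ *sources* $x_i\in A$. It also determines the unordered set of their $N$ *targets*, which are the states other than $X_0$ that are not reached from outside $A$.

What remains random is a matching of sources to targets, with each pair marked free or bound, that joins all the states into one path from $X_0$ to $X_n$. Every such matching has the same factor $\prod\nu(y)$ in its likelihood. Its conditional probability is thus proportional to

$$\gamma^M\prod_{\text{bound }(x,y)}(r(x,y)-\gamma).$$

Let $\mathcal B$ be the set of bound pairs, and suppose $M\ge1$. Call $\mathcal B$ *admissible* if, together with the transitions from outside $A$, it creates no loop and does not join $X_0$ to $X_n$. The states then form $M+1$ paths, which we call *runs*. The free pairs can place the $M-1$ middle runs in any order. Therefore, for $M\ge1$,

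$$P(\mathcal B\,|\,\mathcal G)\ \propto\ \gamma^M(M-1)!\prod_{(x,y)\in\mathcal B}(r(x,y)-\gamma)\;1\{\mathcal B\text{ admissible}\},\tag{5}$$

and, given $(\mathcal G,\mathcal B)$, all $(M-1)!$ orders are equally likely.

*Step 3: releasing the free transitions.* Join the last run to the first by an artificial arrow from $X_n$ to $X_0$. There are now $M$ runs. Each begins at the target of a free transition and ends at the source of one. Number them by the rank of their initial point. Given $(\mathcal G,\mathcal B)$, the free transitions define a uniform single-cycle permutation of these numbers.

Apply Lemma A.1 conditionally. We obtain variables $V_i$, one for each free source $x_i$, that are iid uniform given $(\mathcal G,\mathcal B)$. The free target of rank $j$ has $G$-value within $D$ of $j/M$. So, outside an event $E'$ with $P(E')\le(n+2)e^{-\lambda}P(N\ge1)$,

$$|V_i-G(y_i)|\le D+16\sqrt{\lambda/M}\qquad\text{for all free sources.}$$

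Put $y_i'=G^{-1}(V_i)$ for a free source and $y_i'=y_i$ for a bound one. Since $r\le2\kappa$, outside $E'$ we have

$$|F(y_i'|x_i)-U_i|\le2\kappa\left(D+16\sqrt{\lambda/M}\right).\tag{6}$$

*Step 4: one response given all the others.* Fix a source $x_i$. Condition on $\mathcal G$ and, for every other source, on its mark and on its target if it is bound or its $V$-value if it is free. Let $H_i^\circ$ be the resulting conditional distribution function of $y_i'$. We claim that

$$\sup_z|H_i^\circ(z)-F(z|x_i)|\le\vartheta:=\min(1,26\kappa D).\tag{7}$$

The claim is trivial if $M\le1$, so let $M\ge2$. The number $M'$ of free sources other than $x_i$ is then at least one. There are $M'+1$ targets not taken by the other bound sources.

It is admissible for $x_i$ to be free. It is also admissible for $x_i$ to be bound to any of these targets except one. If the run ending at $x_i$ begins at $X_0$, the exception is the initial point of the run ending at $X_n$. Otherwise, it is the initial point of the run ending at $x_i$. Let $T_i$ be the set of the $M'$ permitted targets.

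By (5), the odds of being free against being bound to $y\in T_i$ are $\gamma M'$ to $r(x_i,y)-\gamma$. The other $V$-values do not affect these odds, because they are iid uniform given $(\mathcal G,\mathcal B)$. For the same reason, $y_i'$ has conditional density $\nu$ if $x_i$ is free. With $\phi_z(y)=(r(x_i,y)-\gamma)1\{y\le z\}$, it follows that

$$H_i^\circ(z)=\frac{\gamma M'G(z)+\sum_{y\in T_i}\phi_z(y)}{\gamma M'+\sum_{y\in T_i}\phi_\infty(y)}.\tag{8}$$

The set $T_i$ differs from the set of actual free targets by at most two points, and $|M'-M|\le1$. The function $\phi_z$ is bounded by $2\kappa$ and has variation at most $3\kappa$. Its average over the free targets is therefore within $3\kappa D$ of $\int\phi_z\nu$. (Write $\phi_z$ as a difference of monotone functions, and each of these as a mixture of indicators of half-lines.)

Since $\gamma G(z)+\int\phi_z\nu=F(z|x_i)$, the numerator of (8) equals $M\{F(z|x_i)+\theta(z)\}$, where

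$$|\theta(z)|\le3\kappa D+(1+4\kappa)/M\le13\kappa D.$$

The denominator equals $M\{1+\theta(\infty)\}$. Hence $H_i^\circ(z)-F(z|x_i)=\theta(z)-\theta(\infty)H_i^\circ(z)$, which proves (7).

*Step 5: sequential coupling.* Renumber the sources $1,\dots,N$ in increasing order. Let $\mathcal F_i$ be generated by $\mathcal G$ and $y_1',\dots,y_i'$, and let $H_i$ be the conditional distribution function of $y_i'$ given $\mathcal F_{i-1}$. The conditioning in Step 4 contains $\mathcal F_{i-1}$, so $H_i(z)=E[H_i^\circ(z)|\mathcal F_{i-1}]$. With new independent uniforms $\zeta_i$, define

$$U_i^*=H_i(y_i'-)+\zeta_i\{H_i(y_i')-H_i(y_i'-)\}.$$

These variables are iid uniform given $\mathcal G$. By (7) and the continuity of $F(\cdot|x_i)$,

$$|U_i^*-F(y_i'|x_i)|\le E[\vartheta\,|\,\mathcal F_{i-1}].\tag{9}$$

The quantity $\bar\vartheta=26\kappa\sqrt{2\kappa\lambda/N}$ is $\mathcal G$-measurable. Outside $E$ we have $\vartheta\le\bar\vartheta$. This follows from (4) if $N\ge4\kappa^2\lambda$, and from $\bar\vartheta\ge1$ otherwise. The right-hand side of (9) is thus at most $\bar\vartheta+P(E|\mathcal F_{i-1})$. By Doob's inequality, $\max_iP(E|\mathcal F_{i-1})\le1/n$ outside an event of probability $nP(E)$.

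Combining this with (3), (4), (6) and (9) gives

$$\max_{x_i\in A}|U_i-U_i^*|\le60\kappa\sqrt{2\kappa\lambda/N}+1/n\le121\kappa^{3/2}\sqrt{L/N}\tag{10}$$

outside an event of probability at most

$$\left\{3n(n+1)e^{-2\lambda}+(n+2)e^{-\lambda}\right\}P(N\ge1).\tag{11}$$

When $N<4\kappa^2\lambda$, the bound in (10) exceeds one and there is nothing to prove.

*Step 6: all cells at once.* Enumerate the cells as $A_1,A_2,\dots$. Let $\mathbf y^a$ be the vector of responses of the sources in $A_a$, and let $\mathbf U^a$ be the vector constructed for that cell in Step 5. Draw new vectors $\tilde{\mathbf U}^a$, conditionally independently given the path, each from the conditional law of $\mathbf U^a$ given $(\mathcal X,\mathbf y^a,\mathbf y^{a+1},\dots)$.

The joint law of this conditioning set and the vector is unchanged, so (10) and (11) still apply. For the same reason, $\tilde{\mathbf U}^a$ has iid uniform coordinates given $(\mathcal X,\mathbf y^{a+1},\mathbf y^{a+2},\dots)$. The later vectors are functions of these variables and of independent randomization. Hence $\tilde{\mathbf U}^a$ has iid uniform coordinates given $\mathcal X$ and all the later vectors.

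Only finitely many cells are occupied, so all the coordinates are jointly iid uniform given $\mathcal X$. Assign independent uniforms to the $x_i$ that lie in no cell. Since $\sum_AP(N_A\ge1)\le n$ and $e^{-\lambda}=\delta^2/(4n^2)$, the sum of (11) over the cells is at most $3\delta^4/8+3\delta^2/4\le\delta$.

*Step 7: positive $\eta$.* We may assume $3n\eta\le1$. Let $\tilde X$ have transition density $r_A\nu_A$ on each cell and $p$ elsewhere. Couple it with $X$ so that the two paths agree with probability at least $1-n\eta$. Let $\tilde U\in[0,1]^n$ be the vector constructed above for $\tilde X$.

The law of $(\mathcal X,\tilde U)$ is within $2n\eta$, in total variation, of the product of the law of $\mathcal X$ and the uniform law. A maximal coupling conditional on $\mathcal X$ gives a uniform vector $U^*$ that is independent of $\mathcal X$ and equals $\tilde U$ with probability at least $1-2n\eta$. The transition distribution functions of the two chains differ by at most $\eta\le\sqrt{L/N_A}$, so (1) follows from (10). Q.E.D.

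PROOF OF THEOREM 2. Let $G$ be the distribution function of $\nu_{\mathbb R}$, and put $y_i^*=F^{-1}(U_i^*|x_i)$. Since $r\ge1/\kappa$, we have $|G(y_i)-G(y_i^*)|\le\kappa|U_i-U_i^*|$. The event in the theorem thus implies

$$\left|\sum_iG(y_i^*)-\sum_{t=1}^nG(X_t)\right|\le\kappa\epsilon\sqrt n.$$

The second sum is a function of $\mathcal X$. Given $\mathcal X$, the terms of the first sum are independent, lie in $[0,1]$, and have variances at least $1/(12\kappa)$. The Berry–Esseen inequality gives the bound. Q.E.D.

PROOF OF THEOREM 3. (a) We first verify Assumption 1. Choose a point $x'$ in a cell $A$, and put $\nu_A=p(x',\cdot)$ and $z=(y-m(x'))/\sigma(x')$. For $x\in A$,

$$\log\frac{p(x,y)}{\nu_A(y)}=\psi(z)=\log a+\frac{z^2-(az+b)^2}{2},$$

where $a=\sigma(x')/\sigma(x)\in[\Lambda^{-2},\Lambda^2]$ and $b=(m(x')-m(x))/\sigma(x)$. These satisfy $|a-1|+|b|\le2\Lambda^2/L$.

Let $\tilde r=e^\psi$ on $|z|\le B=C\sqrt L$, and extend it continuously by constants on the two tails. For the standard normal density $\varphi$ we have $\int_B^\infty\varphi\le\varphi(B)/B$. The mass of $\tilde r\nu_A$ on each tail is thus at most $a\varphi(\pm aB+b)/B$. For $C$ large, both $\tilde r\nu_A$ and $p(x,\cdot)$ therefore give $\{|z|>B\}$ mass at most $\delta/(4n)$.

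Moreover, $|\psi'(z)|\le C(1+|z|)/L$, so the supremum and the variation of $\psi$ on $[-B,B]$ are bounded by a constant. After normalizing $\tilde r$, Assumption 1 holds with $\eta=\delta/n$ and with $\kappa$ depending only on $\Lambda$.

Let $u_i^*=\Phi^{-1}(U_i^*)$. By Theorem 1, with probability at least $1-4\delta$ we have $|\Phi(u_i)-U_i^*|\le C_1d_i$ for all $x_i\in I$. With probability at least $1-\delta$, all the $|u_i|$ and $|u_i^*|$ are at most $s=\sqrt{2L}$.

Let $Q$ be $\Phi^{-1}$ truncated to $[-s,s]$ and extended by constants outside $(0,1)$. On the two events above,

$$|u_i-u_i^*|\le\omega_i:=Q(U_i^*+C_1d_i)-Q(U_i^*-C_1d_i).$$

Given $\mathcal X$, the $\omega_i$ are independent, lie in $[0,2s]$, and have means at most $4sC_1d_i$. For independent variables with values in $[0,v]$, the exponential Markov inequality shows that their sum exceeds twice its mean plus $v\lambda$ with probability at most $e^{-\lambda}$. Apply this to $|w_i|\omega_i$ with $\lambda=4L$. A union bound over the family, with $n^4e^{-4L}\le\delta$, proves (2).

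(b) Apply (a) to the indicators of sets of consecutive design points, of which there are at most $n^2$. We have $K=\int_0^11\{K>v\}dv$, and each set $\{K>v\}$ is an interval. Integrating (2) gives, for all $x$ and $h$,

$$\sum_iK\left(\frac{x_i-x}{h}\right)|u_i-u_i^*|\le C\sqrt L\left\{\sum_iK\left(\frac{x_i-x}{h}\right)d_i+L\right\}.$$

Divide by $W_h(x)$ and use $\sigma\le\Lambda$. Q.E.D.

PROOF OF THEOREM 4. Write $\epsilon_t=\varrho\xi_t+v_t$, where $|\varrho|\le1$ and the $v_t$ are iid normal and independent of the path of $X$.

The reversed process $\bar X_s=X_{n-s}-X_n$, $s=0,\dots,n$, is a standard Gaussian random walk. It satisfies Assumption 2 with $I=\mathbb R$ and $\Lambda=1$. Its step from $\bar X_{n-t}=X_t-X_n$ equals $-\xi_t$. Since $\bar X_n=-X_n$, its design carries the same information as $(x_1,\dots,x_n,X_n)$, and its cells are translates of those in Section 3.

Construct $u_i^*$ for $\bar X$ by Theorem 3, independently of the $v_t$. Let $v_{(i)}$ be the value of $v_t$ attached to $x_i$. The $v_{(i)}$ are iid and independent of the path and of $u^*$. Hence the variables $e_i^*=-\varrho u_i^*+v_{(i)}$ are iid standard normal and independent of the design. Since $e_i=-\varrho u_i+v_{(i)}$, we have $|e_i-e_i^*|\le|u_i-u_i^*|$. This gives (a), and (b) follows as before. Q.E.D.

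PROOF OF THEOREM 5. *Step 1: the design.* We have $p\ge c_0>0$ on $I\times I$. Each visit to $I$ can therefore be regarded as an independent trial that, with probability $c_0$, produces a next state uniform on $I$. Among the first $k$ trials, the number that produce such a state in an interval $J$ is binomial with mean $c_0k|J|$. It falls below half its mean with probability at most $\exp(-c_0k|J|/8)$.

Take a union bound over $k\le n$ and over the fewer than $2n$ dyadic intervals of length at least $1/n$. Every interval $J\subset I$ contains a dyadic interval of length at least $|J|/4$, and every state except $X_n$ is a design point. So, with probability at least $1-\delta$, every interval $J\subset I$ with $N|J|\ge CL$ contains at least $cN|J|$ design points.

This is an event about $\mathcal X$. We work on it and assume that $\rho$ is below a small constant. Each cell then contains at least $cN/L$ points, so

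$$d_i\le CL/\sqrt N.\tag{12}$$

Fix $h\in\mathcal H$, and let $S$ be the $N\times N$ matrix of leave-one-out weights. Its entries are nonnegative, its diagonal is zero, and its rows sum to one. Divide $I$ into $\lceil2/h\rceil$ equal bins, and let $n_k\ge cNh$ be the count in bin $k$.

If $x_i$ is in bin $k$, then $S_{ij}\le C/n_k$, and $S_{ij}=0$ unless $x_j$ lies within three bins of $x_i$. The column sums, and hence the operator norm of $S$, are therefore at most $C$. Let $n_k^+$ be the count within three bins of bin $k$, so that $\sum_kn_k^+\le7N$. Two applications of the Cauchy–Schwarz inequality give the second bound in

$$\max_{i,j}S_{ij}\le\frac{C}{Nh},\qquad\sum_{i,j}S_{ij}^2\ge\sum_k\frac{n_k}{n_k^+}\ge\frac ch.\tag{13}$$

*Step 2: the regression sample.* Define the vectors $\mathbf m=(m(x_i))$, $\varepsilon=(\sigma(x_i)u_i)$ and $\varepsilon^*=(\sigma(x_i)u_i^*)$. Put

$$\Delta=\varepsilon-\varepsilon^*,\qquad\mathbf b=S\mathbf m-\mathbf m,\qquad\mathbf e=\mathbf b+S\varepsilon^*.$$

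By (13),

$$R(h):=E[\|\mathbf e\|^2\,|\,\mathcal X]\ge\|\mathbf b\|^2+c\sum_{i,j}S_{ij}^2\ge c/h.$$

We now use a fixed-design calculation of the kind in Li (1987). For a standard normal vector $Z$ and a matrix $\Gamma$, the Hanson–Wright inequality (Rudelson and Vershynin (2013)) states that

$$|Z'\Gamma Z-\operatorname{tr}\Gamma|\le C\left(\|\Gamma\|_{HS}\sqrt\lambda+\|\Gamma\|_{op}\lambda\right)$$

with probability at least $1-2e^{-\lambda}$. Apply it, given $\mathcal X$, to $\|S\varepsilon^*\|^2$ and to $\langle\varepsilon^*,S\varepsilon^*\rangle$. The latter has mean zero because the diagonal of $S$ vanishes. Apply normal tail bounds to the linear terms, and take $\lambda=CL$. With probability at least $1-\delta$, for all $h\in\mathcal H$,

$$\left|\|\mathbf e\|^2-R\right|+|\langle\varepsilon^*,\mathbf e\rangle|\le C(\sqrt{LR}+L)\le C\rho R,\qquad\|(S+S')\varepsilon^*\|_\infty\le C\sqrt{\frac{L}{Nh}}.\tag{14}$$

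*Step 3: the perturbation.* Apply Theorem 3(a) to the rows of $S$ and to $\mathbf b$, for every $h\in\mathcal H$, and also to the vector of ones. By (12) and (13), with probability at least $1-6\delta$,

$$\|S\Delta\|_\infty\le CL^{3/2}\left(\frac{1}{\sqrt N}+\frac1{Nh}\right),\qquad\|\Delta\|_1\le CL^{3/2}\sqrt N,\qquad|\langle\Delta,\mathbf b\rangle|\le CL^{3/2}\|\mathbf b\|.$$

Combining these bounds with (14) and $R\ge c/h$ gives

$$\|S\Delta\|\le C\rho\sqrt R,\qquad|\langle\Delta,\mathbf b\rangle|+|\langle\Delta,(S+S')\varepsilon^*\rangle|+|\langle\Delta,S\Delta\rangle|\le C\rho R.\tag{15}$$

The vector of leave-one-out estimation errors in the autoregression is $\mathbf e+S\Delta$. Hence

$$CV(h)-\|\varepsilon\|^2=\|\mathbf e+S\Delta\|^2-2\left\{\langle\varepsilon^*,\mathbf e\rangle+\langle\Delta,\mathbf b\rangle+\langle\Delta,(S+S')\varepsilon^*\rangle+\langle\Delta,S\Delta\rangle\right\}.$$

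By (14) and (15), the right-hand side equals $R(h)(1+O(\rho))$, uniformly over $\mathcal H$.

It remains to compare with the full estimator. We have

$$\hat m_h(x_i)-m(x_i)=(1-a_i)(\mathbf e+S\Delta)_i+a_i\varepsilon_i,\qquad a_i=1/W_h(x_i)\le C/(Nh).$$

With probability at least $1-\delta$, $\|\varepsilon\|\le C\sqrt{NL}$. The vector of full estimation errors is then within $C\rho\sqrt R$ of $\mathbf e+S\Delta$. Thus $N\cdot ASE(h)=R(h)(1+O(\rho))$, again uniformly over $\mathcal H$.

Since $\|\varepsilon\|^2$ does not depend on $h$, the two expansions yield the stated inequality. The exceptional probabilities sum to $9\delta$. Q.E.D.
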